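# JOINTLY EFFICIENT OFF-POLICY EVALUATION IN CONSTRAINED MARKOV DECISION PROCESSES WITH EXPONENTIALLY MANY STEPS AND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimating the return and the $J$ constraint costs of a policy from $n$ trajectories of length $H$ logged by another policy. The constrained doubly robust (CDR) estimator is known to be jointly normal and efficient when $H$ and $J$ are fixed and its nuisances satisfy a product-rate condition. We remove the first restriction in general, and both restrictions in finite models. On any state space, the error of CDR matches the efficient Gaussian uniformly over all norms. The relative discrepancy is a nuisance term plus a term of the sharp order $\sqrt{\Lambda\log(nJ)/n}$, where $\Lambda$ measures the influence of a single transition. In finite models with bounded coverage constants, the maximum-likelihood version of CDR is jointly Gaussian in this sense as soon as $n/\log H\to\infty$, with no mixing assumption and no bound on $J$. In the same regime no estimator does better locally in any norm, and a bootstrap gives confidence regions of any symmetric convex shape. With only a small multiple of $\log H$ trajectories, even a single return cannot be estimated consistently.

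## 1 INTRODUCTION

Our subject is off-policy evaluation (OPE) for constrained Markov decision processes (CMDPs; Altman, 1999), where logged data must show that a new policy respects every cost budget. Long horizons tend to bring many budgets. A dosing protocol may limit toxicity at each visit, and a controller may limit the probability of each hazard at each time. The number of constraints then grows with the horizon and can far exceed the number of trajectories.

Anonymous (2027, Theorem 6) proved that the CDR estimator of the vector of return and costs satisfies $\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma^*)$, where $\Sigma^*$ is the efficiency bound. That theorem fixes $H$ and $J$, and its proof explicitly leaves growing horizons aside. Its confidence ellipsoid does not exist for $J\ge n$, because the sample covariance is then singular.

Two kinds of results bear on the growing regime. Finite-sample OPE theory recovers the efficient variance for one objective, but the bound of Yin & Wang (2020, Theorem 3.1) requires $n\gtrsim H$ and carries an additive term of order $H^3/n^2$. High-dimensional central limit theorems treat many coordinates, but either restrict the shape of the region or need $n$ to exceed a power of the dimension. They also do not address the nonlinear dependence of a policy value on $H$ estimated kernels.

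We compare the estimation error with the efficient Gaussian in an arbitrary norm, relative to the size of the Gaussian in that norm. This leads to three contributions.

1. We prove a finite-sample form of the joint normality theorem for arbitrary state spaces, horizons and numbers of constraints (Theorem 2). Its leading rate cannot be improved (Proposition 5(a)).
2. For finite CMDPs we remove all nuisance assumptions and allow $H$ and $J$ of size $e^{o(n)}$ (Theorem 3). The logarithmic dependence of $n$ on $H$ is necessary (Proposition 5(b)).
3. Throughout this regime, we show that $\mathcal N(0,\Sigma^*)$ remains the efficiency bound for every norm (Theorem 4), and we construct simultaneous confidence regions (Corollary 6).

**Related work.** The efficient score is due to Kallus & Uehara (2020), following the discrete bound of Jiang & Li (2016). Ren et al. (2021) give nearly horizon-free scalar error rates, up to constants and logarithms. Hao et al. (2021) and Wang et al. (2026) justify bootstraps for OPE in a fixed model.

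Normal approximation over all convex sets (Zhilova, 2026; Ling, 2026) or in Wasserstein distance (Eldan et al., 2020) is uninformative when $J\ge n$. Approximation over rectangles allows $J\gg n$ (Chernozhukov et al., 2026), also for martingales (Su & Sun, 2026) and with estimated nuisances (Belloni et al., 2018). For that one shape it controls probabilities more finely than our metric does. Gaussian domination in convex order, up to a universal factor, holds for subgaussian vectors (van Handel, 2025). Efficiency requires a factor tending to one.

Our proofs borrow several ideas. Lindeberg replacement with a predictable remaining covariance follows Bolthausen (1982) and Belloni & Oliveira (2018). Comparing a martingale with a Gaussian in convex order through its quadratic variation is an idea of Maurey, used by Eldan & Lehec (2014). We use the simulation identity (Kearns & Singh, 2002) and the total-variance argument of Azar et al. (2013) and Yin & Wang (2020). The lower bound views a posterior as the limit of a predictive martingale (Blackwell & MacQueen, 1973; Fong et al., 2023).

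## 2 SETUP AND NOTATION

### 2.1 Constrained Markov Decision Process

Write $x_h=(s_h,a_h)$ and $p=J+1$. The bounded signal $f_h(x)\in\mathbb R^p$ collects the reward and the costs, and absorbs any discount factor. The transition kernels are $P_h$. The target policy $\pi$ and the behavior policy $\pi_0$ have occupancy measures $d_h^\pi$ and $d_h^0$. Define

$$Q_h=f_h+P_hV_{h+1},\qquad V_h(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h(s,a),\qquad V_{H+1}=0,\qquad \theta^*=\sum_{h=1}^H\mathbb E_{d_h^\pi}f_h .$$

We regard the initial law as a kernel $P_0$ out of a single dummy pair $x_0$, with $d_0^\pi=d_0^0=1$ and $f_0=0$. The value of $\pi$ under other kernels $\tilde P$ is $\theta(\tilde P)$.

**Notation.** The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the Löwner order.

### 2.2 Data and Assumptions

The data are independent trajectories $Z_1,\dots,Z_n$ of $\pi_0$. We assume $d_h^\pi\ll d_h^0$ and write $w_h=d_h^\pi/d_h^0$. The efficient score and the efficiency bound are

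$$\psi^*=\sum_{h=0}^{H-1}w_h(x_h)\,\delta_h,\qquad \delta_h=V_{h+1}(s_{h+1})-P_hV_{h+1}(x_h),\qquad \Sigma^*=\sum_{h=0}^{H-1}\mathbb E[w_h^2\delta_h\delta_h^\top]. \tag{1}$$

We take $\Sigma^*$ to be finite and nonsingular (see Remark 1 in Appendix C for the singular case).

**Definition 1 (Leverage).** A finite martingale difference sequence $(D_k)$ has leverage at most $\Lambda$ if, almost surely,

$$D_kD_k^\top\preceq\Lambda\Sigma^*\ \text{ for all }k,\qquad \sum_k\mathbb E[D_kD_k^\top\mid\mathcal F_{k-1}]\preceq\Lambda\Sigma^*.$$

**Assumption 1 (Bounded leverage).** The sequence $(w_h\delta_h)_h$ has leverage at most $\Lambda$.

Taking expectations shows that $\Lambda\ge1$. A sufficient condition is

$$w_h^2\delta_h\delta_h^\top\preceq\Lambda\,\mathbb E[w_h^2\delta_h\delta_h^\top]\quad\text{for every }h. \tag{2}$$

Condition (2) concerns one transition at a time. It depends on the signals only through the linear span of the coordinates of $V_{h+1}$, so $\Lambda$ need not grow with $H$ or $J$.

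### 2.3 Nuisance Functions

CDR splits the data into $K$ folds $I_k$ and fits $(\hat w,\hat Q)$ outside each fold. Let $\hat V_h$ be the $\pi_h$-average of $\hat Q_h$, with $\hat V_{H+1}=0$. The estimator $\hat\theta_{\rm CDR}$ is the held-out average of

$$\hat V_1(s_1)+\sum_{h=1}^H\hat w_h(x_h)\big(f_h(x_h)+\hat V_{h+1}(s_{h+1})-\hat Q_h(x_h)\big)=:\theta^*+\psi^*+\Delta .$$

With the fitted functions held fixed, put $e_h=f_h+P_h\hat V_{h+1}-\hat Q_h$ and $\zeta_w^2=\sum_h\mathbb E(\hat w_h-w_h)^2$. Let $\zeta_Q$ be the least nonnegative number with $\sum_h\mathbb E[e_he_h^\top]\preceq\zeta_Q^2\Sigma^*$.

## 3 JOINT NORMALITY IN EVERY NORM

Let $G\sim\mathcal N(0,\Sigma^*)$. Call a seminorm on $\mathbb R^p$ *admissible* if $\mathbb E\|G\|\le1$. Every seminorm is admissible after rescaling.

**Definition 2.** Let $\Phi$ be the set of convex functions that are 1-Lipschitz for some admissible seminorm. For a random vector $X$, put

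$$\mathsf D(X)=\sup_{\phi\in\Phi}|\mathbb E\phi(X)-\mathbb E\phi(G)|.$$

**Proposition 1 (What $\mathsf D$ controls; proof in Appendix A).** *Every seminorm satisfies $\big|\mathbb E\|X\|-\mathbb E\|G\|\big|\le\mathsf D(X)\,\mathbb E\|G\|$. If $\mathsf D(X)\le\epsilon^2/2$, then for every admissible seminorm, every $z\in\mathbb R^p$ and every real $r$,*

$$\mathbb P(\|G-z\|>r+\epsilon)-\epsilon\le\mathbb P(\|X-z\|>r)\le\mathbb P(\|G-z\|>r-\epsilon)+\epsilon. \tag{3}$$

*For fixed $\Sigma^*$, $\mathsf D(X_n)\to0$ implies $X_n\Rightarrow G$.*

## 4 ASYMPTOTIC THEORY

### 4.1 Cross-Fitted CDR Estimator

**Assumption 2 (Nuisance accuracy).** There is a number $\zeta$ such that the following hold for each fold $k$, on an event $\mathcal E_k$ determined by its training data.

(i) $\Delta-\mathbb E\Delta$ is the sum of a martingale difference sequence of leverage at most $\Lambda$.

(ii) $\operatorname{Cov}(\Delta)\preceq\zeta^2\Sigma^*$ and $\sqrt n\,\zeta_w\zeta_Q\le\zeta$.

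**Theorem 2 (Joint normality for all $H$ and $J$; proof in Appendix B).** *Let Assumptions 1 and 2 hold, and let $\Lambda\log(2np)\le cn$. On $\bigcap_k\mathcal E_k$, the error $\sqrt n(\hat\theta_{\rm CDR}-\theta^*)$ coincides with a random vector $X$ satisfying*

$$\mathsf D(X)\le CK\Big(\sqrt{\frac{\Lambda\log(2np)}{n}}+\zeta\Big).$$

This contains the limit theorem of Anonymous (2027) for nonsingular $\Sigma^*$. Under the assumptions made there, $H$ and $J$ are fixed and $\Delta$ is bounded, so a one-term decomposition gives (i) with $\Lambda=O(1)$. Overlap, consistency and the product rate give (ii) with some $\zeta\to0$ and $\mathbb P(\mathcal E_k)\to1$.

### 4.2 Finite CMDPs Without a Product-Rate Condition

Now let $\mathcal S$ and $\mathcal A$ be finite. Let $N_h(x)$ count the visits to $x$ at step $h$. Let $\hat P$ be the empirical kernels, with arbitrary rows at unvisited pairs, and put $\hat\theta=\theta(\hat P)$. This is CDR with maximum-likelihood nuisances and no sample splitting, since the fitted residuals sum to zero at each visited pair. It does not use $\pi_0$.

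Let $q$ be the smallest positive value among the probabilities $d_h^0(x)$ for $h\le H$ and $d_h^0(x)P_h(s'|x)$ for $0\le h<H$. Define

$$\kappa=\frac{\max_{h,x}w_h(x)}{\min\{d_h^\pi(x):d_h^\pi(x)>0\}},\qquad B=\kappa+\frac1q,\qquad \ell=\log(2nH|\mathcal S||\mathcal A|).$$

Every possible transition has probability at least $q$. Hence (2) holds with $\Lambda=1/q$ for all signals, and we may take $\Lambda+\kappa\le B$.

**Theorem 3 (Exponentially long horizons; proof in Appendix C).** *In a finite CMDP with $(\Lambda+\kappa)\ell\le cn$, the error $\sqrt n(\hat\theta-\theta^*)$ coincides with probability at least $1-1/n$ with a random vector $X$ satisfying*

$$\mathsf D(X)\le C\sqrt{\frac{(\Lambda+\kappa)\ell}{n}}\le C\sqrt{\frac{B\ell}{n}}.$$

**Reading the bound.** The number of constraints does not appear, and the horizon appears only through $\ell$. For bounded $B$, $|\mathcal S|$ and $|\mathcal A|$, it suffices that $\log H=o(n)$. The error is relative to the covariance of the instance, whether the return has variance of order $1$, $H$ or $H^2$. No product rate is needed because the nonlinear remainder is a martingale over steps. Its variation is a small multiple of $\Sigma^*/n$ once the estimated occupancies are accurate in ratio.

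### 4.3 Semiparametric Efficiency

The classical convolution and minimax theorems concern a fixed model. The next theorem shows that $G$ remains the right benchmark when the model grows with $n$.

**Theorem 4 (Efficiency in every norm; proof in Appendix D).** *Consider any sequence of finite CMDPs with $B\ell/n\to0$. There are priors on the kernels $P'$, not depending on the signals, with the following properties. Here $\mathbb P$ is the joint law of $P'$ and of $n$ trajectories generated under $P'$.*

*(a) With probability tending to one, all transition probabilities and all occupancies of $\pi$ and $\pi_0$ under $P'$ are uniformly within a factor $1+o(1)$ of those under $P$.*

*(b) For every fixed $\epsilon>0$ and all sequences of admissible seminorms, radii $r$ and estimators $\tilde\theta$,*

$$\mathbb P\big(\sqrt n\|\tilde\theta-\theta(P')\|>r-\epsilon\big)\ge\mathbb P(\|G\|>r)-o(1).$$

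*(c) The estimator $\hat\theta$ attains this bound:*

$$\mathbb P\big(\sqrt n\|\hat\theta-\theta(P')\|>r+\epsilon\big)\le\mathbb P(\|G\|>r)+o(1).$$

By (a), part (b) is a local minimax lower bound. It applies to estimators that know $P$, $\pi_0$ and the seminorm, whereas $\hat\theta$ uses none of them.

### 4.4 Sharpness

**Proposition 5 (Proof in Appendix E).** *Let $0<u\le1/4$, and let $H$ exceed an absolute constant.*

*(a) Suppose $u^{-1}\log H\le n\le H$. There is a two-state CMDP with $p=H$ and $\Lambda,\kappa\le1/u$ in which $\hat\theta$ equals CDR with exact nuisances and*

$$\mathsf D\big(\sqrt n(\hat\theta-\theta^*)\big)\ge c\sqrt{\frac{\log H}{nu}}.$$

*If also $H\ge n^2$ and $H\to\infty$, some convex set has probability tending to one for $G$ and to zero for $\sqrt n(\hat\theta-\theta^*)$.*

*(b) Suppose $n\le(\log H)/(4u)$. For every estimator there is an MDP with two states, two actions, one signal, $B\le9/u$ and $\Sigma^*=2/9$ in which its error is at least $1/6$ with probability at least $1/2-o(1)$, as $H\to\infty$.*

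Part (a) matches the rates in Theorems 2 and 3. It also shows that $\mathsf D$ cannot be replaced by the distance over all convex sets. Part (b) shows that $n\gtrsim B\log H$ is necessary for any method.

## 5 APPLICATION: SIMULTANEOUS FEASIBILITY CERTIFICATES

At each visited pair, draw $N_h(x)$ new successors from $\hat P_h(\cdot|x)$. Let $\hat P^{\rm b}$ be their empirical kernels. Given a seminorm, let $\hat r$ be the $(1-\alpha)$-quantile of $\|\theta(\hat P^{\rm b})-\hat\theta\|$ conditional on the data.

**Corollary 6 (Inference; proof in Appendix F).** *Let $B\ell/n\to0$, and fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. For every deterministic sequence of nonzero seminorms,*

$$\liminf\mathbb P\big(\|\hat\theta-\theta^*\|\le(1+\epsilon)\hat r\big)\ \ge\ 1-\alpha\ \ge\ \limsup\mathbb P\big(\|\hat\theta-\theta^*\|\le(1-\epsilon)\hat r\big).$$

A weighted maximum norm certifies all budgets together. For a bounded set $\mathcal L$ of multipliers, the seminorm $\sup_{\lambda\in\mathcal L}|z_0-\lambda^\top z_{1:J}|$ gives a band for all the corresponding Lagrangians. The multiplier may therefore be chosen from $\mathcal L$ after seeing the data. No covariance matrix is inverted.

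## 6 CONCLUSION

Joint efficiency in OPE extends well beyond fixed $H$ and $J$. In finite CMDPs it holds in every norm once $n\gg B\log(H|\mathcal S||\mathcal A|n)$, and the dependence on $H$ is optimal.

Limitations: on general state spaces we retain a product-rate condition, and the growing-dimension lower bound and the bootstrap are proved only for finite models. The constant $B$ is sensitive to rare transitions. Coverage is guaranteed after an arbitrarily small dilation of the region.

## A SECONDARY THEORETICAL RESULTS

In all proofs we multiply the signals and value functions by $\Sigma^{*-1/2}$, so that $\Sigma^*=I$. The standard Gaussian $G$ is independent of everything else. For $\phi\in\Phi$ and $R\succeq0$, put $u_R(x)=\mathbb E\phi(x+R^{1/2}G)$. We use three elementary facts.

- Admissible seminorms satisfy $\|x\|\le2|x|$. Indeed, by Hahn–Banach there is $v$ with $v^\top x=\|x\|$ and $|v^\top y|\le\|y\|$ for all $y$. Then $1\ge\mathbb E|v^\top G|\ge|v|/2$.
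- $\Phi$ is closed under translations and under $\phi\mapsto s\phi(\cdot/s)$ for $s>0$.
- $u_R$ is nondecreasing in $R$ by Jensen's inequality, and $|u_{sI}-u_{s'I}|\le|\sqrt s-\sqrt{s'}|$.

We also use two tail bounds. A scalar martingale starting at zero, with increments bounded by $b$ and predictable variation at most $v^2$, satisfies

$$\mathbb P\big(\max_k|M_k|\ge y\big)\le2\exp\big(-y^2/(2v^2+2by/3)\big)$$

(Freedman, 1975). The same bound with $2p$ in place of $2$ holds for the operator norm of a sum of independent centered symmetric $p\times p$ matrices $A_i$ with $\|A_i\|_{\rm op}\le b$ and $\sum_i\mathbb EA_i^2\preceq v^2I$ (matrix Bernstein; Tropp, 2012).

To *stop* a martingale means to set its increments to zero from the first index at which a given predictable condition fails.

**Proof of Proposition 1.** The first claim follows by rescaling the seminorm. For (3), the functions $\phi_r(x)=(\|x-z\|-r)_+$ belong to $\Phi$, and

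$$\mathbf 1\{\|x-z\|>r+\epsilon\}\le\frac{\phi_r(x)-\phi_{r+\epsilon}(x)}{\epsilon}\le\mathbf 1\{\|x-z\|>r\}.$$

The same argument with $(v^\top x-r)_+$ gives convergence of all one-dimensional projections, and hence the last claim. □

**Lemma 7 (One increment).** *There is an absolute constant $c_0\ge1$ with the following property. Let $t\ge1$, $b>0$, $0<\epsilon\le1$ and $R\succeq(c_0tb/\epsilon)^2I$. If $X$ is centered, $|X|\le b$ and $\operatorname{Cov}X=\Gamma$, then for all $x$,*

$$u_{R+(1-\epsilon)\Gamma}(x)-\frac{e^{-t^2/2}}{b}\operatorname{tr}\Gamma\ \le\ \mathbb Eu_R(x+X)\ \le\ u_{R+(1+\epsilon)\Gamma}(x)+\frac{e^{-t^2/2}}{b}\operatorname{tr}\Gamma .$$

*Proof.* Put $\sigma=c_0tb/\epsilon$ and let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density. Fix a unit vector $v$. The function $r\mapsto u_R(x+rv)$ is the convolution of $\gamma$ with the convex 2-Lipschitz function $r\mapsto u_{R-\sigma^2vv^\top}(x+rv)$. Its second derivative is therefore $g=\gamma*\nu$, where $\nu$ is a positive measure of mass at most 4.

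Since $|z|\gamma(z)$ decreases for $|z|\ge\sigma$, we have $|\gamma'(z)|\le(t/\sigma)(\gamma(z)+\gamma(t\sigma))$ for all $z$. Hence

$$|g'|\le(t/\sigma)(g+\tau),\qquad \tau:=2e^{-t^2/2}/\sigma .$$

It follows that $|g(r)-g(0)|\le(e^{t|r|/\sigma}-1)(g(0)+\tau)$. With $A=\nabla^2u_R(x)\succeq0$, Taylor's formula gives, for every $y$,

$$\Big|u_R(x+y)-u_R(x)-\nabla u_R(x)^\top y-\tfrac12y^\top Ay\Big|\le\tfrac12\big(e^{t|y|/\sigma}-1\big)\,y^\top(A+\tau I)y. \tag{4}$$

Put $a=tb/\sigma=\epsilon/c_0\le1$ and $T=\operatorname{tr}((A+\tau I)\Gamma)$. For $y=X$, the right side of (4) has mean at most $aT$.

Next take $y=Y\sim\mathcal N(0,s\Gamma)$ with $0\le s\le2$. Diagonalizing the quadratic forms and applying Minkowski's inequality gives

$$\|Y^\top(A+\tau I)Y\|_{L^2}\le2\sqrt3\,T,\qquad \big\||Y|\big\|_{L^{2k}}\le2b\sqrt k .$$

Thus $\|e^{t|Y|/\sigma}-1\|_{L^2}\le\sum_{k\ge1}(2a\sqrt k)^k/k!\le Ca$. By Cauchy–Schwarz, the right side of (4) has mean at most $CaT$.

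Subtracting the two expansions yields

$$\Big|\mathbb Eu_R(x+X)-u_{R+s\Gamma}(x)-\tfrac{1-s}{2}\operatorname{tr}(A\Gamma)\Big|\le C_0aT,$$

where $C_0\ge1$ does not depend on $c_0$. Choose $c_0=2C_0$, so that the right side equals $\epsilon T/2$. For $s=1\pm\epsilon$, the terms in $\operatorname{tr}(A\Gamma)$ cancel in the required direction. The remaining error is $\epsilon\tau\operatorname{tr}\Gamma/2\le b^{-1}e^{-t^2/2}\operatorname{tr}\Gamma$. □

In the next two lemmas, $M=\sum_{k\le N}X_k$ is a martingale in $\mathbb R^p$ with $|X_k|\le b$. Its conditional covariances are $\Gamma_k$, and $W=\sum_k\Gamma_k$ is its predictable variation.

**Lemma 8 (Martingale comparison).** *Fix $t\ge1$, $v>0$ and $\epsilon_k\in(0,1]$. Put $R_k^\pm=vI-\sum_{j\le k}(1\pm\epsilon_j)\Gamma_j$. Suppose that $R_k^+\succeq(c_0tb/\epsilon_k)^2I$ whenever $\Gamma_k\ne0$. Then, with $\beta=pve^{-t^2/2}/b$,*

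$$\mathbb E\phi(M)-\beta\le\mathbb E\phi(\sqrt v\,G)\le\mathbb E\phi\big(M+(R_N^-)^{1/2}G\big)+\beta\qquad(\phi\in\Phi).$$

*Proof.* The matrices $R_k^-\succeq R_k^+\succeq0$ are predictable, and $\operatorname{tr}W\le pv$. Apply Lemma 7 conditionally on the past. With $M_k$ the partial sums and $\beta_k=b^{-1}e^{-t^2/2}\,\mathbb E\operatorname{tr}\Gamma_k$, it gives

$$\mathbb Eu_{R_k^+}(M_k)\le\mathbb Eu_{R_{k-1}^+}(M_{k-1})+\beta_k,\qquad \mathbb Eu_{R_k^-}(M_k)\ge\mathbb Eu_{R_{k-1}^-}(M_{k-1})-\beta_k .$$

Sum over $k$ and use $\phi\le u_{R_N^+}$. □

**Lemma 9.** *(a) If $W\preceq s^2I$ almost surely, then $\mathbb E\|M\|\le C(s+b\sqrt{\log2p})$ for every admissible seminorm.*

*(b) Let $b,\eta\in(0,1]$ satisfy $b^2\log(2p/b)\le\eta^3$. Suppose $W\preceq(1+\eta)I$ almost surely, and $W\succeq(1-\eta)I$ with probability at least $1-\eta$. Then $\mathsf D(M)\le C\sqrt\eta$.*

*Proof.* (a) Take $t=2\sqrt{\log2p}$, and enlarge $s$ or $b$ so that $s=tb$. Lemma 8 applies with $\epsilon_k=1$ and $v=(2+c_0^2)s^2$, and $\beta\le Cs$.

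(b) Apply Lemma 8 with $t=2\sqrt{\log(2p/b)}$, $\epsilon_k=\eta$ and $v=(1+\eta)^2+4c_0^2\eta$. Then $\beta\le Cb\le C\eta$ and $\sqrt v-1\le C\eta$. Moreover $R_N^-\preceq C\eta I$ with probability at least $1-\eta$, and $R_N^-\preceq vI$ always. Removing $(R_N^-)^{1/2}G$ therefore costs at most $C\sqrt\eta$. □

## B PROOF OF THEOREM 2: JOINT NORMALITY

Put $\omega=\Lambda\log(2np)$ and $S_m=\sum_{i\le m}\psi^*(Z_i)$. Let $g_m=C_1\sqrt{\omega m}$, where $C_1$ is a large absolute constant.

**Step 1 (Comparison with smoothing).** We claim that for $\omega\le m\le n$ and $\phi\in\Phi$,

$$\mathbb E\phi(S_m)-C\le\mathbb E\phi\big(\sqrt{m+g_m}\,G\big)\le\mathbb E\phi\big(S_m+\sqrt{2g_m}\,G\big)+C. \tag{5}$$

Reveal the transitions one trajectory after another. Then $S_m$ is a martingale with increments bounded by $b=\sqrt\Lambda$. The predictable variations $W_i$ of the trajectories are independent, with $\mathbb EW_i=I$ and $0\preceq W_i\preceq\Lambda I$.

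Take $t=2\sqrt{\log(2np)}$. For all increments of trajectory $i$, use

$$\epsilon_i=2c_0\sqrt\omega/\sigma_i,\qquad \sigma_i^2=m-i+4c_0^2\omega .$$

Then $\epsilon_i\le1$, $c_0tb/\epsilon_i=\sigma_i$ and $\sum_i\epsilon_i\le C\sqrt{\omega m}$. Since $\mathbb E(W_i-I)^2\preceq\Lambda I$, matrix Bernstein and a union bound give

$$\Big\|\sum_{j\le i}(1\pm\epsilon_j)W_j-iI\Big\|_{\rm op}\le g_m/2\quad\text{for all }i\le m\text{ and both signs}, \tag{6}$$

except with probability $(2np)^{-3}$. We also choose $C_1$ so that $g_m/2\ge4c_0^2\omega$.

Set $v=m+g_m$. On (6), we have $R_k^+\succeq\sigma_i^2I$ throughout trajectory $i$, and $R_N^-\preceq2g_mI$. Stop the martingale when the hypothesis of Lemma 8 would fail, and apply that lemma, in which $\beta\le C$.

The stopped sum differs from $S_m$ only outside (6), and the difference has second moment at most $mp$. Stopping thus changes the expectations by at most $2\sqrt{mp(2np)^{-3}}$. The leftover Gaussian outside (6) costs at most $\sqrt v\,(2np)^{-3}$. This proves (5).

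**Step 2 (Removing the smoothing).** Suppose $64C_1^2\omega\le m\le n$, so that $2g_m\le m/4$. Apply (5) to $2\phi(\cdot/2)$ and use convexity:

$$2\mathbb E\phi\big(\tfrac12\sqrt m\,G\big)\le2\mathbb E\phi\big(\tfrac12S_m+\tfrac14\sqrt m\,G\big)+C\le\mathbb E\phi(S_m)+\mathbb E\phi\big(\tfrac12\sqrt m\,G\big)+C.$$

Therefore

$$\mathbb E\phi\big(\tfrac12\sqrt m\,G\big)\le\mathbb E\phi(S_m)+C. \tag{7}$$

Take $m=\lceil8g_n\rceil$, which lies between $64C_1^2\omega$ and $n/2$ when $c$ is small. Apply (7) to the last $m$ trajectories, conditionally on the others. Then apply (5) to the first $n-m$. This gives

$$\mathbb E\phi(S_n)\ge\mathbb E\phi\big(S_{n-m}+\sqrt{2g_n}\,G\big)-C\ge\mathbb E\phi\big(\sqrt{n-m}\,G\big)-C\ge\mathbb E\phi(\sqrt n\,G)-C\sqrt\omega .$$

The left inequality in (5) gives $\mathbb E\phi(S_n)\le\mathbb E\phi(\sqrt n\,G)+C\sqrt\omega$. After rescaling $\phi$,

$$\mathsf D(S_n/\sqrt n)\le C\sqrt{\omega/n}. \tag{8}$$

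**Step 3 (Nuisance error).** Condition on the training data of fold $k$, within $\mathcal E_k$. Telescoping gives $\sum_h\mathbb E[w_he_h]=\theta^*-\mathbb E\hat V_1$. Hence $\mathbb E\Delta=\sum_h\mathbb E[(\hat w_h-w_h)e_h]$. Cauchy–Schwarz in each direction yields $|\mathbb E\Delta|\le\zeta_w\zeta_Q\le\zeta/\sqrt n$.

The sum $U_k=n^{-1/2}\sum_{i\in I_k}(\Delta(Z_i)-\mathbb E\Delta)$ is a martingale with increments bounded by $\sqrt{\Lambda/n}$. Its predictable variation is $n^{-1}$ times a sum of independent matrices, each between $0$ and $\Lambda I$ and with mean at most $\zeta^2I$. By matrix Bernstein, this variation is at most $C(\zeta^2+\omega/n)I$ except with probability $(2np)^{-3}$.

Stopping at that level costs at most $2\zeta\sqrt{p(2np)^{-3}}$ in expected seminorm. Lemma 9(a) then gives $\mathbb E\|U_k\|\le C(\zeta+\sqrt{\omega/n})$. The theorem follows from (8) with

$$X=\frac{S_n}{\sqrt n}+\sum_{k=1}^K\frac{\mathbf 1_{\mathcal E_k}}{\sqrt n}\sum_{i\in I_k}\Delta^{(k)}(Z_i).\qquad\square$$

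## C PROOF OF THEOREM 3: FINITE CMDPS

Each coordinate of $\psi^*$ is a linear function of the $H|\mathcal S|$ policy averages of its signal. Nonsingularity therefore gives $p\le H|\mathcal S|$, and so $\log(2np)\le\ell$.

For kernels $\tilde P$ with target occupancies $\tilde d_h^\pi$, summing $\mathbb E_{\tilde d_h^\pi}[f_h+\tilde P_hV_{h+1}-Q_h]$ over $h$ gives the simulation identity

$$\theta(\tilde P)-\theta^*=\sum_{h=0}^{H-1}\sum_x\tilde d_h^\pi(x)\,(\tilde P_h-P_h)V_{h+1}(x). \tag{9}$$

Let $T(\tilde P)$ be the right side with $d_h^\pi$ in place of $\tilde d_h^\pi$. We compare the two in a framework that also covers the posterior and the bootstrap.

A *cell* is a pair $(h,x)$ with $0\le h<H$ and $d_h^0(x)>0$. Consider an adapted sequence of boundedly many draws $Y_k\in\mathcal S$. Each draw is predictably assigned to a cell, and all draws of step $h$ precede those of step $h+1$. Let $\nu_k$ be the conditional law of $Y_k$. For predictable weights $a_k$, put

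$$M(a)=\sum_{h,x}\ \sum_{k\in(h,x)}a_k\,d_h^\pi(x)\big(V_{h+1}(Y_k)-\nu_kV_{h+1}\big).$$

The weights have *size* $(b,v)$ on an event $\mathcal G$ if, on $\mathcal G$, every cell with $d_h^\pi(x)>0$ satisfies

$$\nu_k\le2P_h(\cdot|x),\qquad d_h^0(x)|a_k|\le b,\qquad d_h^0(x)\sum_{k\in(h,x)}a_k^2\le v^2. \tag{10}$$

**Lemma 10 (Weighted sums).** *In this case $M(a)$ coincides on $\mathcal G$ with a vector $U$ such that $\mathbb E\|U\|\le C(v+b\sqrt{\Lambda\ell})$ for every admissible seminorm.*

*Proof.* Stop when (10), read with running sums, would fail. Since $w_h|\delta_h|\le\sqrt\Lambda$ on every possible transition, the increments are bounded by $2b\sqrt\Lambda$.

A variance is a minimum of mean squared deviations. Hence $\nu_k\le2P_h(\cdot|x)$ implies $\operatorname{Cov}_{\nu_k}V_{h+1}\preceq2\operatorname{Cov}_{P_h(\cdot|x)}V_{h+1}$. By (1), the predictable variation is at most $2v^2I$. Apply Lemma 9(a). □

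**Lemma 11 (Linearization at any horizon).** *Let $\tilde P$ be random kernels with rows*

$$\tilde P_h(\cdot|x)=P_h(\cdot|x)+\sum_{k\in(h,x)}a_k(\mathbf 1_{Y_k}-\nu_k),$$

*where the weights have size $(1/m,1/\sqrt m)$ on $\mathcal G$. Suppose $\sqrt{(\Lambda+\kappa)\ell/m}\le\eta\le1/9$. Then the following hold on $\mathcal G$, outside an event of probability $e^{-2\ell}$.*

*(i) $|\tilde d_h^\pi(x)-d_h^\pi(x)|\le9\eta\,d_h^\pi(x)$ for all $h$ and $x$.*

*(ii) $\theta(\tilde P)-\theta^*-T(\tilde P)$ coincides with a vector $U$ such that $\mathbb E\|U\|\le C\eta/\sqrt m$ for every admissible seminorm.*

*For (i), the lower bound on $\eta$ can be weakened to $\eta^2\ge\kappa\ell/m$.*

*Proof.* The occupancy $\tilde d_h^\pi$ is determined by the draws of earlier steps. Stop when (10) would fail, or when (i) fails at the step of the current draw. Before stopping, $\tilde d_h^\pi\le2d_h^\pi$.

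Fix a step $j$ and a state $s$. Put $y=d_j^\pi(s)$ and $\bar w=\max_{h,x}w_h(x)$. Apply (9) to the scalar signal $\mathbf 1\{h=j,\,s_h=s\}$, whose value functions $g_h$ lie in $[0,1]$. This writes $\tilde d_j^\pi(s)-y$ as a martingale involving only the steps before $j$.

The stopped martingale has increments bounded by $2\bar w/m$. Its predictable variation is at most

$$\frac8m\sum_{h,x}\frac{d_h^\pi(x)^2}{d_h^0(x)}\operatorname{Var}_{P_h(\cdot|x)}g_{h+1}\le\frac{8\bar w}{m}\sum_h\mathbb E_\pi\operatorname{Var}\big(g_{h+1}(s_{h+1})\mid x_h\big)\le\frac{8\bar wy}{m}.$$

The last inequality is the law of total variance for $\mathbf 1\{s_j=s\}$ under $\pi$.

If $y=0$, the stopped martingale vanishes. Otherwise $\bar w\le\kappa y$, and Freedman's inequality bounds the probability of a deviation of $9\eta y$ by

$$2\exp\big(-81\eta^2m/(18\kappa)\big)\le2e^{-4\ell}.$$

Take a union bound over $(j,s)$.

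Suppose that $\mathcal G$ holds and no such deviation occurs. Statement (i) is trivial at step 0. If it holds before step $j$, then no draw before step $j$ is stopped, so it holds at step $j$. This proves (i) by induction.

On (i), identity (9) shows that the remainder in (ii) is $M(a')$, where

$$a_k'=a_k\big(\tilde d_h^\pi(x)/d_h^\pi(x)-1\big)$$

in cells with $d_h^\pi(x)>0$. These weights are predictable and have size $(9\eta/m,\,9\eta/\sqrt m)$. Lemma 10 gives (ii). □

**Proof of Theorem 3.** Put $\eta=\sqrt{2(\Lambda+\kappa)\ell/n}$. Reveal all trajectories together, one step at a time, and let the draws be the observed successors. Then $\nu_k=P_h(\cdot|x)$, and the weights $a_k=1/N_h(x)$ are predictable.

If $d_h^\pi(x)>0$, then $d_h^0(x)\ge1/\kappa$. By Bernstein's inequality, the event $\mathcal G$ that

$$\big|N_h(x)/(nd_h^0(x))-1\big|\le C\eta\quad\text{for all such }(h,x)$$

has probability at least $1-e^{-2\ell}$. On $\mathcal G$, every pair reachable under $\pi$ is visited. Empirical rows are supported within the true rows, so the choice of rows at unvisited pairs is irrelevant.

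Lemma 11 now applies to $\hat P$ with $m=n/2$. Moreover, $T(\hat P)-S_n/n=M(a')$ with $a_k'=1/N_h(x)-1/(nd_h^0(x))$. These weights have size $(C\eta/n,\,C\eta/\sqrt n)$ on $\mathcal G$.

By Lemmas 10 and 11, with probability at least $1-2e^{-2\ell}\ge1-1/n$,

$$\sqrt n(\hat\theta-\theta^*)=S_n/\sqrt n+U,$$

where $\mathbb E\|U\|\le C\eta$ for every admissible seminorm. Combining this with (8) proves the theorem. □

**Remark 1 (Singular $\Sigma^*$).** If $v^\top\Sigma^*v=0$, then $v^\top\delta_h=0$ on every transition reachable under $\pi$. By (9), on $\mathcal G$ the estimation and bootstrap errors lie in the range of $\Sigma^*$. Theorem 3 and Corollary 6 therefore hold for any number of signals, with functions and seminorms taken on that range.

## D PROOF OF THEOREM 4: EFFICIENCY IN EVERY NORM

Put $\rho=B\ell/n$, $m=n\rho^{1/3}$ and $\eta=\sqrt{B\ell/m}=\rho^{1/3}$. For each cell, let $m_{h,x}=m\,d_h^0(x)$. Under the prior, the rows $P_h'(\cdot|x)$ are independent Dirichlet vectors with parameters $m_{h,x}P_h(\cdot|x)$, supported on the support of $P_h(\cdot|x)$. Rows outside the cells are never reached and are left unchanged.

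**Step 1 (Urn representation).** In each cell, list the $N=N_h(x)$ observed successors, followed by further independent draws from $P_h'(\cdot|x)$, for a total of $L$ draws. Reveal the data and the extra draws step by step, without revealing $P'$. By Dirichlet conjugacy, the conditional laws of successive draws within a cell satisfy

$$\nu_1=P_h(\cdot|x),\qquad \nu_{k+1}-\nu_k=\frac{\mathbf 1_{Y_k}-\nu_k}{m_{h,x}+k}.$$

Let $\bar P$ have rows $\nu_{N+1}$, and let $P^L$ have rows $\nu_{L+1}$. The kernels $\bar P$ are a function of the data.

For fixed $n$, we have $P^L\to P'$ almost surely as $L\to\infty$. Choose $L\ge n^2$ so large that $\sqrt n\,|\theta(P^L)-\theta(P')|=o_p(1)$. Choose it also so that the transition probabilities and occupancies of $P^L$ and $P'$ differ by $o_p(1)$, uniformly and relative to those of $P$.

**Step 2 (Localization).** The martingale $\nu_k(s')$ has increments bounded by $1/m_{h,x}$. Until it exceeds $2P_h(s'|x)$, its predictable variation is at most $2P_h(s'|x)/m_{h,x}$. On the support, $m_{h,x}P_h(s'|x)\ge mq\ge\ell/\eta^2$. Freedman's inequality and a union bound therefore give, with probability tending to one,

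$$|\nu_k(s')-P_h(s'|x)|\le C\eta\,P_h(s'|x)\quad\text{for all cells, all }k\text{ and all }s'. \tag{11}$$

On (11), the weights $1/(m_{h,x}+k)$ have size $(1/m,1/\sqrt m)$, so Lemma 11 applies to $P^L$. Its part (i) also applies with $\pi_0$ in place of $\pi$, for which $\kappa\le1/q$. This proves (a).

Given $P'$, the counts $N_h(x)$ are binomial. Since $nq/\ell\to\infty$, with probability tending to one

$$N_h(x)=(1+o(1))\,nd_h^0(x)\quad\text{uniformly in }(h,x). \tag{12}$$

**Step 3 (Linearization).** In each visited cell,

$$\hat P-P=\Big(1+\frac{m_{h,x}}N\Big)(\bar P-P),\qquad \hat P-\bar P=\frac{m_{h,x}}N(\bar P-P).$$

The count $N$ is known before the draws of its cell. On (11) and (12), the first identity represents $\hat P$ with weights of size $(4/m,\,2/\sqrt m)$. Since $\eta\sqrt{n/m}=\rho^{1/6}\to0$, Lemma 11(ii) gives

$$\sqrt n\,\|\theta(\tilde P)-\theta^*-T(\tilde P)\|=o_p(1)\quad\text{for }\tilde P=P^L\text{ and }\tilde P=\hat P. \tag{13}$$

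The second identity writes $T(\hat P)-T(\bar P)$ as $M(a)$ with weights of size $(2/n,\,2\sqrt m/n)$. Lemma 10 gives

$$\sqrt n\,\|T(\hat P)-T(\bar P)\|=o_p(1). \tag{14}$$

**Step 4 (The posterior).** Now condition on all the data. The extra draws continue the urns independently across cells, with the same predictive rule. Hence $M=\sqrt n\,(T(P^L)-T(\bar P))$ is a martingale under the conditional law.

By Markov's inequality, for data in a set of probability tending to one, (12) holds and (11) has conditional probability $1-o(1)$. Fix such data and stop $M$ when (11) fails. Its increments are bounded by $C\sqrt{\Lambda/n}$. Uniformly over cells and draws before stopping,

$$\operatorname{Cov}_{\nu_k}V_{h+1}=(1+o(1))\operatorname{Cov}_{P_h(\cdot|x)}V_{h+1},\qquad \sum_{k=N+1}^L(m_{h,x}+k)^{-2}=\frac{1+o(1)}{nd_h^0(x)},$$

where the first relation is meant in the Löwner order.

By (1), the predictable variation is always at most $(1+o(1))I$. It is at least $(1-o(1))I$ unless stopping occurs. Since $\Lambda\ell/n\to0$, Lemma 9(b) shows that the conditional law of the stopped martingale has $\mathsf D=o(1)$.

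**Step 5 (Conclusion).** For any estimator, put $z=\sqrt n\,(\tilde\theta-\theta^*-T(\bar P))$, which is a function of the data. By (13) and the choice of $L$,

$$\sqrt n\,\|\tilde\theta-\theta(P')\|=\|M-z\|+o_p(1).$$

Anderson's (1955) inequality states that $\mathbb P(\|G-z\|>r)\ge\mathbb P(\|G\|>r)$ for every $z$. Applying (3) conditionally on the data therefore proves (b).

For $\tilde\theta=\hat\theta$, equations (13) and (14) give $\|z\|=o_p(1)$. Then (3) proves (c). □

## E PROOF OF PROPOSITION 5: SHARPNESS

**Part (a).** Take one action and independent Bernoulli($u$) states. Let the $j$-th signal be $\mathbf 1\{h=j,\,s_h=1\}$. Then $\kappa=1/u$, and (2) holds with $\Lambda=1/u$. Both estimators equal the vector of empirical frequencies. The normalized error $X$ has independent standardized binomial coordinates.

Put $\sigma^2=nu(1-u)$ and $\beta=\sqrt{\log p}/20$, so that $4\beta/\sigma\le1/4$. The cumulant generating function of $X_1$ is

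$$\chi(z)=nk(z/\sigma),\qquad k(y)=\log(1-u+ue^y)-uy .$$

With $u_y=ue^y/(1-u+ue^y)$, we have $k''=u_y(1-u_y)$ and $k'''=u_y(1-u_y)(1-2u_y)$. Hence $k''\le2u(1-u)$ on $[-1/4,1/4]$, and $k'''\ge u/5$ on $[0,1/4]$. It follows that

$$0\le\chi(z)\le z^2\quad(|z|\le4\beta),\qquad \chi(\beta)\ge\frac{\beta^2}2+\frac{\beta^3}{30\sigma}. \tag{15}$$

Let $F(x)=\log(p^{-1}\sum_je^{\beta x_j})$. Since $\mathbb E\max_j|G_j|\le\sqrt{2\log2p}$, the function $F/(\beta\sqrt{2\log2p})$ belongs to $\Phi$. Jensen's inequality gives $\mathbb EF(G)\le\beta^2/2$.

Write $F(X)=\chi(\beta)+\log\bar\xi$, where $\bar\xi$ is the average of the independent mean-one variables $\xi_j=e^{\beta X_j-\chi(\beta)}$. Using $-\log y\le1/y-1$ and (15),

$$-\mathbb E\log\bar\xi\le\mathbb E\frac{(\bar\xi-1)^2}{\bar\xi}\le\|\bar\xi-1\|_{L^4}^2\,\|1/\bar\xi\|_{L^2}\le\frac Cp\,\|\xi_1\|_{L^4}^2\,\|1/\xi_1\|_{L^2}\le\frac{Ce^{11\beta^2}}p\le Cp^{-3/4}.$$

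Since $\sigma\le\sqrt p$, we obtain $\mathbb EF(X)-\mathbb EF(G)\ge\beta^3/(60\sigma)$ for large $p$. This gives the lower bound on $\mathsf D$.

Chebyshev's inequality also gives $F(X)=\chi(\beta)+O_p(p^{-3/8})$ and $F(G)=\beta^2/2+O_p(p^{-3/8})$. If $p\ge n^2$, the gap in (15) is at least $cp^{-1/4}$. A sublevel set of $F$ then separates the two laws.

**Part (b).** Take binary states and actions, with $\mathbb P(s_1=0)=2/3$. Action 1 at step $h$ sends $s$ to $s\oplus z_h$, where $z_h$ is an unknown bit. Action 0 draws the next state uniformly. The target always takes action 1, and the behavior policy takes it with probability $u$. The only reward is $\mathbf 1\{s_H=0\}$.

All state probabilities lie in $[1/3,2/3]$. Thus $\kappa\le6/u$ and $q\ge u/3$. Only the initial state contributes to (1), so $\Sigma^*=2/9$. The value is $2/3$ or $1/3$ according to the parity of $\sum_{h<H}z_h$.

Draw the bits independently and uniformly. Since $(1-u)^n\ge e^{-2un}\ge H^{-1/2}$, with probability at least $1-\exp(-(H-1)/\sqrt H)$ there is a step $h<H$ at which no trajectory takes action 1. The parity is then uniform given the data. Any estimate therefore errs by at least $1/6$ with conditional probability at least $1/2$. Some choice of bits is at least as unfavorable as the average. □

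## F PROOF OF COROLLARY 6: BOOTSTRAP VALIDITY

Normalize the seminorm so that $\mathbb E\|G\|=1$. Since $nq/\ell\to0^{-1}=\infty$, Bernstein's inequality shows that, with probability tending to one, all visit and transition counts are uniformly within a factor $1+o(1)$ of their means. Call this event $\mathcal G$.

In each cell, append the bootstrap draws to the observed draws, and give every draw the weight $1/N_h(x)$. This represents $\hat P^{\rm b}$ as in Lemma 11, with $m=n/4$ on $\mathcal G$. Applying that lemma to $\hat P^{\rm b}$ and to $\hat P$ gives

$$\sqrt n\,\big\|\theta(\hat P^{\rm b})-\hat\theta-\big(T(\hat P^{\rm b})-T(\hat P)\big)\big\|=o_p(1).$$

By Markov's inequality, this also holds conditionally on the data, in probability.

Given data in $\mathcal G$, the vector $\sqrt n\,(T(\hat P^{\rm b})-T(\hat P))$ is a sum of independent centered vectors of length at most $C\sqrt{\Lambda/n}$. Its covariance lies between $(1-o(1))I$ and $(1+o(1))I$. By Lemma 9(b), its conditional law has $\mathsf D=o(1)$.

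By (3) and Theorem 3, there is a sequence $\tau\to0$ such that the law of $\sqrt n\|\hat\theta-\theta^*\|$ is within Lévy distance $\tau$ of the law of $\|G\|$. With probability tending to one, the same is true of the conditional law of $\sqrt n\|\theta(\hat P^{\rm b})-\hat\theta\|$. Let $r_\pm$ be the $(1-\alpha\pm\tau)$-quantiles of $\|G\|$. Then, with probability tending to one,

$$r_--\tau\le\sqrt n\,\hat r\le r_++\tau .$$

The median of a Gaussian seminorm is at least an absolute constant times its mean (Ledoux & Talagrand, 1991, §3.1). Hence $r_\pm\ge c$ for large $n$. On the preceding event it follows, for large $n$, that

$$(1+\epsilon)\sqrt n\,\hat r\ge r_-+\tau,\qquad (1-\epsilon)\sqrt n\,\hat r\le r_+-2\tau .$$

The first region therefore covers with probability at least $1-\alpha-2\tau-o(1)$. The second covers with probability at most $1-\alpha+2\tau+o(1)$. □
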